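\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\gap}{{\rm gap}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{{\rm d}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\begin{document}

\title[Error bounds of MCMC by truncation]{Error bounds of MCMC for
$L_p$-functions by a single truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Rudolf and Schweizer bounded the absolute mean error of Markov chain
Monte Carlo (MCMC) for integrands in $L_p$, $p\in(1,2]$, both for reversible
uniformly ergodic chains and for chains with a spectral gap. We give one short
proof of both theorems. It cuts the integrand at a single level and then uses
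the inequalities of Cauchy--Schwarz and H\"older. No interpolation theorem and
no earlier error bound is needed. Under the original assumptions, including
those on the burn-in, we obtain a bound which is smaller than the original
ones and has the optimal order $n^{1/p-1}$.
\end{abstract}

\maketitle

\section{Introduction}

Consider a probability measure $\pi$ on the Borel sets of a metric space $G$
and a function $f\colon G\to\R$ in $L_p=L_p(\pi)$, where $p\in(1,2]$. Its mean
\[
 \E_\pi(f)=\int_G f\,\dint\pi
\]
exists, while its variance may be infinite. To estimate the mean one runs a
Markov chain $(X_k)_{k\in\N}$ whose transition kernel $K$ leaves $\pi$
invariant, starting from $X_1\sim\nu$. After discarding $n_0$ states, the
burn-in, one averages over the next $n$. The estimator and its absolute mean
error are
\[
 S_{n,n_0}(f)=\frac1n\sum_{j=1}^n f(X_{j+n_0}),
 \qquad
 e_1(S_{n,n_0},f)=\E\abs{S_{n,n_0}(f)-\E_\pi(f)}.
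\]
In general the worst case error over the unit ball of $L_p$ cannot decay
faster than $n^{1/p-1}$, see \cite[Section~5]{He94} and
\cite[Section~2.2.9]{No88}.

Rudolf and Schweizer \cite{RS15} proved two explicit upper bounds. In both,
the initial distribution enters only through the length of the burn-in, and
only logarithmically. The order is $n^{1/p-1}$ for reversible uniformly ergodic
chains and $n^{(1+\delta)/p-1}$, $\delta>0$, for chains with a spectral gap.
Following Heinrich \cite{He94}, they use the Riesz--Thorin theorem. As input
they need two different mean square error bounds for non-stationary chains,
taken from \cite[Theorems~3.34 and~3.41]{Ru12}.

The simplest later argument we know is due to Hofstadler \cite{Ho25}. He applies
the Riesz--Thorin theorem to the stationary chain, which bounds the $p$th moment
of the error, and then changes the initial distribution by H\"older's
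inequality. This removes $\delta$ from the rate, even under a condition weaker
than a spectral gap. His bound contains the factor
$\norm{d\nu/d\pi}_{p/(p-1)}$, and he does not quantify the gain from a burn-in.
For stationary chains on a finite set, the interpolation step also appears in
Naor, Rao and Regev \cite[Remark~3]{NRR20}.

The proof given here has the following features:
\begin{itemize}
 \item It dispenses with the Riesz--Thorin theorem, on which all of these
 arguments rest, and with the error bounds of \cite{Ru12}.
 \item One estimate gives both theorems of \cite{RS15}. The uniformly ergodic
 case follows by restarting the chain at the end of the burn-in.
 \item The burn-in recipes of \cite{RS15} remain valid, while the higher order
 terms and the parameter $\delta$ disappear from the error bounds.
\end{itemize}

We split $f$ into a bounded part and a tail. This device is classical. It is
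used for the weak law of large numbers and for the Marcinkiewicz theorem, and
Chatterjee and Diaconis \cite{CD18} use it for the absolute mean error of
importance sampling. The variance estimate below is standard as well, and the
change of measure is the one in \cite{Ho25}. Our point is the order of the
steps. One cut does not give the $p$th moment that Hofstadler needs for his
change of measure. We therefore cut first, and change the measure of the
trajectory \emph{only for the bounded part}, where a second moment is available.
The estimate for the tail involves only the one-dimensional distributions of the
chain, and their average approaches $\pi$ fast enough.

\section{Main results}

The Markov operator and its spectral gap are
\[
 Pf(x)=\int_G f(y)\,K(x,\dint y),
 \qquad
 \gap(P)=1-\norm{P-\E_\pi}_{L_2\to L_2}\in[0,1].
\]
Throughout, $n\in\N$, $n_0\in\N_0$, $p\in(1,2]$ and $f\in L_p$. As in
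\cite{RS15}, the initial distribution has a bounded density with respect to
$\pi$, and we put
\[
 D=\norm{\frac{d\nu}{d\pi}-1}_\infty<\infty .
\]
We write $\norm{\mu-\pi}_{\rm tv}=\sup_A\abs{\mu(A)-\pi(A)}$ and use the
conventions $\log 0=-\infty$ and $0^0=1$.

\begin{theorem}\label{thm: uniform}
Suppose that $K$ is reversible with respect to $\pi$ and that there are
$\alpha\in[0,1)$ and $M\in(0,\infty)$ with
\begin{equation}\label{eq: uniform}
 \norm{K^k(x,\cdot)-\pi}_{\rm tv}\le \alpha^k M
\end{equation}
for all $k\in\N_0$ and $\pi$-almost all $x$. If
\[
 n_0\ge\frac{\log(2MD)}{1-\alpha},
\]
then
\begin{equation}\label{eq: main}
 e_1(S_{n,n_0},f)\le\frac{4\norm{f}_p}{\max\{1,\,n\cdot\gap(P)\}^{1-1/p}}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~1]{RS15}, where the same assumptions lead to the
bound
\[
 \frac{4\norm{f}_p}{(n\cdot\gap(P))^{1-1/p}}
 +\frac{4\norm{f}_p}{(n\cdot(1-\alpha))^{2-2/p}}.
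\]
The computations in \cite{RS15} count time from $X_0\sim\nu$. In our notation
this increases $n_0$ by one, so all results here cover that convention too.
Since we use \eqref{eq: uniform} only for $k=n_0$, the case $k=0$ is then not
required.

The second theorem needs neither reversibility nor uniform ergodicity.

\begin{theorem}\label{thm: gap}
Suppose that $\gap(P)>0$. Then \eqref{eq: main} holds whenever
\begin{equation}\label{eq: burn}
 n_0\ge\frac{p}{2(p-1)}\cdot\frac{\log D}{\gap(P)}.
\end{equation}
\end{theorem}

Thus the two convergence assumptions give the same error bound and differ only
in the burn-in. A weakening of Theorem~\ref{thm: gap} is the following.

\begin{corollary}\label{cor: delta}
Suppose that $\gap(P)>0$, $\delta\in(0,1]$ and $p\in(1+\delta,2]$. If
\[
 n_0\ge\frac{\log(64\,\delta^{-1}D)}{\delta\cdot\gap(P)},
 \qquad\text{then}\qquad
 e_1(S_{n,n_0},f)\le\frac{4\norm{f}_p}{(n\cdot\gap(P))^{1-\frac{1+\delta}{p}}}.
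\]
\end{corollary}

This contains \cite[Theorem~2]{RS15}, where the same assumptions lead to the
bound
\[
 \frac{8\norm{f}_p}{(n\cdot\gap(P))^{1-\frac{1+\delta}{p}}}
 +\frac{8\norm{f}_p}{(n\cdot\gap(P))^{2-\frac{2(1+\delta)}{p}}}.
\]
With Theorem~\ref{thm: gap} there is no $\delta$ to tune. For example, take
$p=1.5$, $\norm{f}_p=1$, $\gap(P)=0.01$ and $D=10^{30}$. An error of at most
$0.1$ is guaranteed by $n_0=10\,362$ and $n=6.4\cdot10^6$, compared with a total
of $5.99\cdot10^7$ steps for the best $\delta$ in \cite[Table~1]{RS15}.

Like the two theorems of \cite{RS15}, our results concern the absolute mean
error. We do not reprove the bounds on higher moments which interpolation gives
along the way, nor the theorem of \cite{Ho25} under its weaker assumptions.

\section{Auxiliary results and proofs}

Let
\[
 q=\frac{p}{p-1}\ge2,\qquad \beta=1-\gap(P),\qquad m=\max\{1,\,n\cdot\gap(P)\}.
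\]
The following sum is at most $n$ and at most $1/\gap(P)$, that is,
\begin{equation}\label{eq: geometric}
 \sum_{k=0}^{n-1}\beta^k\le\frac nm .
\end{equation}
Let $\rho_0=d\nu/d\pi$ and let $P^*$ be the adjoint of $P$ on $L_2$. Since
$\E\,u(X_{k+1})=\int_G (P^ku)\rho_0\,\dint\pi$ for bounded measurable $u$, the
distribution of $X_{k+1}$ has the density $\rho_k=(P^*)^k\rho_0$. We have
\begin{equation}\label{eq: density}
 \norm{\rho_k-1}_\infty\le D,\qquad \norm{\rho_k-1}_2\le\beta^kD .
\end{equation}
The first bound holds because a step of the chain preserves the inequalities
$(1-D)\pi\le\nu\le(1+D)\pi$. The second follows from
$\rho_{k+1}-1=(P-\E_\pi)^*(\rho_k-1)$.

Both theorems are consequences of the next estimate.

\begin{proposition}\label{prop: main}
If $D^q\beta^{2n_0}\le1$, then \eqref{eq: main} holds.
\end{proposition}

\begin{proof}
We may assume $\norm{f}_p=1$. With $\eps=m^{1/p-1}=m^{-1/q}$ we have to show
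$e_1(S_{n,n_0},f)\le4\eps$. Write $f=g+r$, where
\[
 g=f\,\mathbf 1_{\{\abs{f}^p\le m\}},\qquad r=f\,\mathbf 1_{\{\abs{f}^p>m\}},
\]
and let $a=\norm{g}_p^p$, so that $\norm{r}_p^p=1-a$. Pointwise,
$g^2\le m^{2/p-1}\abs{g}^p$ and $\abs{r}\le m^{1/p-1}\abs{r}^p$. Hence
\begin{equation}\label{eq: cut}
 \norm{g}_2^2\le m\,\eps^2a,\qquad \norm{r}_1\le\eps(1-a).
\end{equation}

\emph{The bounded part.} Let $(Y_j)_{j\in\N}$ be a Markov chain with kernel $K$
and $Y_1\sim\pi$. Put $g_0=g-\E_\pi(g)$ and $Z=\frac1n\sum_{j=1}^n g_0(Y_j)$.
As $g_0$ has mean zero,
\[
 \E[g_0(Y_i)g_0(Y_j)]
 =\int_G g_0\,(P-\E_\pi)^{\abs{i-j}}g_0\,\dint\pi
 \le\beta^{\abs{i-j}}\norm{g}_2^2 .
\]
Summing over $i,j$ and using \eqref{eq: geometric} and \eqref{eq: cut} gives
$\E Z^2\le2\norm{g}_2^2/m\le2\eps^2a$. Further, by \eqref{eq: density} and
$D^2\le\max\{1,D^q\}$,
\[
 \norm{\rho_{n_0}}_2^2=1+\norm{\rho_{n_0}-1}_2^2\le1+D^2\beta^{2n_0}\le2 .
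\]
By the Markov property, the distribution of $(X_{n_0+1},\dots,X_{n_0+n})$ has
the density $(y_1,\dots,y_n)\mapsto\rho_{n_0}(y_1)$ with respect to that of
$(Y_1,\dots,Y_n)$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq: bounded}
 e_1(S_{n,n_0},g)=\E\bigl[\rho_{n_0}(Y_1)\abs{Z}\bigr]
 \le2\eps\sqrt a\le\eps(1+a).
\end{equation}

\emph{The tail.} Let $h=\frac1n\sum_{k=0}^{n-1}(\rho_{n_0+k}-1)$. By
\eqref{eq: geometric} and \eqref{eq: density} we have $\norm{h}_\infty\le D$ and
$\norm{h}_2\le D\beta^{n_0}/m$. Therefore
\[
 \int_G\abs{h}^q\dint\pi\le D^{q-2}\norm{h}_2^2
 \le\frac{D^q\beta^{2n_0}}{m^2}\le\frac1m,
\]
that is, $\norm{h}_q\le\eps$. The triangle inequality, H\"older's inequality
with $\norm{r}_p\le1$, and \eqref{eq: cut} give
\begin{equation}\label{eq: tail}
\begin{split}
 e_1(S_{n,n_0},r)
 &\le\norm{r}_1+\frac1n\sum_{j=1}^n\E\abs{r(X_{j+n_0})}\\
 &=2\norm{r}_1+\int_G\abs{r}\,h\,\dint\pi
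 \;\le\;2\eps(1-a)+\eps .
\end{split}
\end{equation}
Adding \eqref{eq: bounded} and \eqref{eq: tail}, we obtain
$e_1(S_{n,n_0},f)\le(4-a)\eps\le4\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: uniform}}

Choose a version of $\rho_0$ with $\abs{\rho_0-1}\le D$ everywhere. By
reversibility $\rho_{n_0}=P^{n_0}\rho_0$. Thus, for $\pi$-almost all $x$,
\[
 \abs{\rho_{n_0}(x)-1}
 =\abs{\int_G(\rho_0(y)-1)\,\bigl(K^{n_0}(x,\dint y)-\pi(\dint y)\bigr)}
 \le2MD\alpha^{n_0}\le1,
\]
where the last step uses $\alpha\le e^{-(1-\alpha)}$ and the assumption on
$n_0$. So the initial density of the chain $(X_{n_0+k})_{k\in\N}$ differs from
$1$ by at most $1$. Proposition~\ref{prop: main}, applied to this chain with
burn-in zero, gives \eqref{eq: main}. \qed

\subsection{Proof of Theorem~\ref{thm: gap} and Corollary~\ref{cor: delta}}

By \eqref{eq: burn},
\[
 D^q\beta^{2n_0}\le D^qe^{-2n_0\,\gap(P)}\le1,
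\]
so Proposition~\ref{prop: main} proves the theorem.

The burn-in of the corollary satisfies \eqref{eq: burn}. This is trivial for
$D\le1$, and for $D>1$ it follows from
$\frac{p}{2(p-1)}\le\frac1{p-1}<\frac1\delta$. Finally, the exponent
$s=1-\frac{1+\delta}{p}$ lies in $(0,1-1/p)$, so that
$m^{1-1/p}\ge m^s\ge(n\cdot\gap(P))^s$. \qed

\end{document}
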